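# What does it cost a quantum network to promise every pair?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users who test a few of their entangled pairs and keep the rest can certify only an average. It has been argued that a promise about every pair must therefore come from a physical model. We show that a small quantum memory can replace the model, and we find the price. Two users with nine qubits each can run forever against an arbitrary network and, with probability at least $1-\alpha$, never accept a faulty pair. On an honest network of any fidelity above $1/2$, the first $N$ deliveries cost $L^{2+o(1)}$ raw pairs each, where $L=\ln(N/\alpha)$. The exponent 2 is optimal for all stabilizer protocols with bounded memory, even if the noise is known exactly. For arbitrary protocols with bounded memory, we prove that suppressing errors to order $D$ takes $\Omega(D^2)$ raw pairs, and that reaching infidelity $\varepsilon$ at fixed noise takes $(\ln 1/\varepsilon)^{3/2-o(1)}$. The previous general lower bound was $\Omega(\ln 1/\varepsilon)$, and a published protocol was stated to come close to it with almost constant memory; our bounds rule this out. We do not close the gap between $3/2$ and $2$ for arbitrary gates at fixed noise.

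## I. Introduction

A user of a quantum network wants to know that the pair in hand is good. Rajpal and Mattarock [1] showed that random tests cannot establish this when most pairs are kept, since a rare bad pair will usually be missed. They obtain their per-pair promise from a hardware model, and they document how it fails when the model is optimistic.

In their argument, a kept pair never interacts with a tested one. Users with quantum memory can do more, because they can check parities that involve the pair they will keep. With a large memory, such checks certify a whole batch at once [3,4]. Network nodes, however, hold only a few qubits, and a network is meant to run indefinitely. So we ask two questions. Can a memory of fixed size support a model-free promise about every pair, for all time? If so, how many raw pairs must be spent on each delivery?

The first answer is yes. The second is a square law, which comes from the memory bound and holds even when the network is honest (Box 1).

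> **Box 1 | The argument without formulas.**
>
> **Taming the network.** Frequent tests force the network either to be caught or to behave almost like a source of independent noise.
>
> **Cleaning a pair.** The users check a stored pair against fresh ones, first for bit flips and then for phase flips. Four nested rounds of this fit in nine qubits.
>
> **Why it is expensive.** A small memory can be improving only a few kinds of error at a time. If the protocol is short, it therefore relies on a small set of critical pairs, and errors on all the other pairs do nothing. By a form of no-cloning, some error on the critical pairs must then corrupt the output.

## II. Results

### A. Nine qubits can vouch for every pair, without a model

Our protocol assumes nothing about the network, which may read every message, keep quantum side information and adapt. The expected number of faulty pairs that the protocol *ever* delivers is at most $\alpha$ (Theorem 1). A dishonest network can stall the users, but it gains nothing else. An honest network needs only a fidelity above $1/2$, which is the entanglement threshold for depolarized pairs. Each of the first $N$ deliveries then costs $L^{2+o(1)}$ raw pairs.

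### B. The square is unavoidable for stabilizer protocols

Recurrence, pumping, hashing and distillation with stabilizer codes all use Clifford gates and Pauli measurements. Every protocol of this kind with bounded memory needs $\Omega(L^2)$ raw pairs per delivery (Theorem 2). The bound allows arbitrary adaptivity, two-way communication and reuse of stored entanglement between deliveries. It holds for known, independent noise, so even an exact model does not lower the exponent.

### C. Other gates cannot make the cost linear

Now allow arbitrary local operations on $m$ qubits per user. Reducing an error rate $p$ to $O(p^D)$ takes at least $D^2/4^m$ raw pairs, and $D^2$ suffice with $m=3$. At fixed noise, infidelity $\varepsilon$ takes at least $(\ln1/\varepsilon)^{3/2-o(1)}$ raw pairs whenever $m=o(\ln\ln1/\varepsilon)$. Both bounds are in Theorem 3.

The same argument constrains codes. If the codewords of an $n$-qubit code are matrix product states of bond dimension $\chi$, its distance is at most $2\chi\sqrt n$ (Corollary 1).

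## III. Discussion

*What a small node can promise.* The table collects the costs for a fixed memory size.

| Task | Protocols | Necessary | Sufficient |
|---|---|---|---|
| No fault in $N$ deliveries (cost per delivery) | stabilizer | $\Omega(L^2)$ | $L^{2+o(1)}$, 9 qubits, any network |
| Error of order $p^D$ | all | $\Omega(D^2)$ | $D^2$, 3 qubits |
| One pair of infidelity $\varepsilon$ | all | $(\ln1/\varepsilon)^{3/2-o(1)}$ | $(\ln1/\varepsilon)^{2+o(1)}$, 9 qubits |

*Limitations.* Local gates, measurements and storage are assumed perfect, and classical messages are authenticated. The constants in Theorem 1 are far too large for practical use. The last row of the table is not tight, and its lower bound concerns a pair made from an empty memory. The lower bounds weaken exponentially with $m$. Some such dependence is necessary: the five-qubit code concatenated $t$ times gives $D=3^t$ from $5^t$ pairs with $4t+1$ qubits.

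*Outlook.* We expect that the exponent in the last row is also 2, but we have not proved it.

## IV. Related work

*Certification.* Sampling certifies averages [1,12,13], and with sampling alone the number of tests grows inversely with the target infidelity [12]. Purity tests reach exponentially small error by processing a stored block [3,4]. Our reduction to classical labels is of the Lo–Chau type [11].

*Purification with few qubits.* Purification [2] can be nested to save memory [9]. Jiang, Taylor, Sørensen and Lukin [5] showed that two levels of pumping, on three qubits, reach arbitrarily high fidelity from a trusted source. We use their circuit, which runs Shor's code [10] in detection mode. Constant overhead is possible when the memory grows [8]. The best general lower bound we know on the cost of one pair is $\Omega(\ln1/\varepsilon)$ [7].

Gidney [6] states that $\tilde O(\log1/\varepsilon)$ raw pairs and $O(\log^*1/\varepsilon)$ qubits suffice. If $\tilde O$ has its usual meaning, Theorem 3 shows that no protocol achieves both. His storage bound is unaffected. The last two stages of his construction each multiply the number of inputs by about $\log(1/\varepsilon)/\log\log(1/\varepsilon)$, so its cost is close to quadratic.

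*Distance bounds.* Earlier bounds of this kind assume local or low-weight checks [14–17], or injective, translation-invariant matrix product states [18]. Corollary 1 assumes neither. It resembles the length–width inequality for relay networks [19].

*What is new.* The new results are the three lower bounds and the constant-memory promise against arbitrary networks. The lower bounds combine a count of critical pairs (Lemma 1) with a no-cloning inequality that applies to a single transcript of a two-way protocol (Lemma 2).

## V. Methods

### A. Setting and notation

The Bell state $(I\otimes E)|\Phi^+\rangle$ has *label* $E\in\{I,X,Y,Z\}$, also written as two bits $(x,z)$. Strings of labels are added bitwise, and the weight $|E|$ counts the entries other than $I$. A delivered pair is *faulty* if a Bell measurement on it would return a label other than $I$. All probabilities of faults refer to this measurement. A *Werner source* of fidelity $F$ emits independent labels, equal to $I$ with probability $F$ and otherwise uniform.

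A protocol has *memory* $m$ if each user holds at most $m$ qubits, including the one that has just arrived. The users start in a product state, and delivered pairs leave the memory. Between arrivals they may perform finitely many local operations with finitely many outcomes and exchange public messages. Classical memory is free. A *stabilizer protocol* uses only fresh qubits in $|0\rangle$, Clifford gates and Pauli measurements, under arbitrary classical control. The network cannot touch a pair after it arrives.

### B. The promise

**Theorem 1 (Model-free promise).** *Fix $F_0>1/2$. For every $\alpha\in(0,1/2]$ there is a stabilizer protocol with memory 9 such that:*

1. *Against every network, the expected number of faulty pairs ever delivered is at most $\alpha$.*
2. *If the raw pairs are independent copies of a state of fidelity at least $F_0$, the first $N$ deliveries use on average at most $NL^{2+o(1)}$ raw pairs, as $L=\ln(N/\alpha)\to\infty$.*

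Ref. [1] calls a pair bad if its fidelity, given all records, is below $\tau$. This conditional infidelity averages to the fault probability. By Markov's inequality, running our protocol at level $\alpha(1-\tau)$ therefore bounds the chance of ever receiving a bad pair by $\alpha$.

### C. The converse

**Theorem 2 (Stabilizer protocols).** *Let $1/2\le F<1$ and $\alpha\le1/2$. Suppose a stabilizer protocol with memory $m$ delivers $N$ pairs from a Werner source of fidelity $F$, and that with probability at least $1-\alpha$ none is faulty. Put*
$$J=\Big\lfloor \frac N{2m+1}\Big\rfloor,\qquad D=\Big\lfloor\frac{\ln (J/16\alpha)}{\ln [3/(1-F)]}\Big\rfloor .$$
*If $J,D\ge1$, the expected number of raw pairs used is at least $JD^2/4^{3m+2}$.*

**Theorem 3 (All protocols).** *Consider any protocol with memory $m$ that uses at most $n$ pairs from a Werner source and then delivers one pair or fails.*

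*(a) Suppose it delivers with positive probability at $F=1$, and delivers a faulty pair with probability $O((1-F)^D)$ as $F\to1$. Then $n\ge D^2/4^m$.*

*(b) Suppose that, for some $F\in[1/2,1)$, it delivers with probability at least $1/2$ and delivers a faulty pair with probability at most $\varepsilon$. Then, for an absolute constant $C$,*
$$\ln\frac1\varepsilon\le C\,(4^mn)^{2/3}\,\ln\frac{2^mn}{1-F}.$$

A protocol of bounded expected cost meets the hypothesis of (b) once it is stopped at twice that cost.

*Branches.* We may assume that all outcomes and coins are announced and that every discarded system is measured. This does not change the average output. Fix a transcript. Along it, the users apply product operators. Let $A_t^x$ and $B_t^y$ be the matrices applied to their stored registers at step $t$ when the arriving qubits are $|x\rangle$ and $|y\rangle$. They have at most $d=2^m$ rows and columns. Absorbing a factor $2^{-1/2}$ into $A_t^x$, a string $E$ of labels gives the unnormalized output
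$$f(E)=T_n(E_n)\cdots T_1(E_1)\,\psi_0,\qquad T_t(E_t)=\sum_{x,y}(E_t)_{yx}\,A_t^x\otimes B_t^y ,$$
where $\psi_0$ is the initial product state. Let $\Pi=I-|\Phi^+\rangle\langle\Phi^+|$, and call $E$ *harmless* if $\Pi f(E)=0$. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm.

**Lemma 1 (Few pairs are critical).** *Let the $T_t$ be any linear maps between spaces of dimension at most $w$, let $\psi_0$ be any vector, and let $D\ge1$. There is a set $V\subseteq\{1,\dots,n\}$ with $|V|\le wn/D$ such that, for every $E$ supported outside $V$, $f(E)$ lies in the span of the $f(E')$ with $|E'|<D$.*

*Proof.* Let $W_t^k$ be the span of the vectors $T_t(E_t)\cdots T_1(E_1)\psi_0$ with $|E|\le k$. For fixed $t$ these spaces increase with $k$, so $W_t^k\ne W_t^{k+1}$ for at most $w$ values of $k$. Hence some $k\in\{0,\dots,D-1\}$ has $W_t^k\neq W_t^{k+1}$ for at most $wn/D$ values of $t$. Let $V$ be the set of these values.

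Take $E$ supported outside $V$. We show by induction that its vector at time $t$ lies in $W_t^k$. If $t\in V$, then $E_t=I$ and $T_t(I)W_{t-1}^k\subseteq W_t^k$. If $t\notin V$, then $T_t(E_t)W^k_{t-1}\subseteq W_t^{k+1}=W_t^k$. ∎

**Lemma 2 (No cloning on a branch).** *Let $a(u,v),b(u,v)\in\mathbb C^2$, where $u$ ranges over a finite set and $v$ takes $q$ values. Define*
$$\xi(u,u')=\sum_v a(u,v)\otimes b(u',v),\qquad \zeta(v,v')=\sum_u a(u,v)\otimes b(u,v'),$$
*and $\psi=\sum_{u,v}a(u,v)\otimes b(u,v)$. Put*
$$H^2=\sum\|a\|^2\sum\|b\|^2,\qquad \eta^2=\sum\|\Pi\xi\|^2+\sum\|\Pi\zeta\|^2 ,$$
*with each sum over all arguments. Then $|\langle00|\psi\rangle|^2\le2q^2H\eta$.*

*Proof.* For $i,j\in\{0,1\}$, form matrices $(a_i)_{uv}=\langle i|a(u,v)\rangle$ and $(b_j)_{vu}=\langle j|b(u,v)\rangle$. The entries of $a_ib_j$ are the $ij$ components of the $\xi$. The entries of $b_ja_i$ are the $ij$ components of the $\zeta$.

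Put $M_i=b_ia_i$. Then $\operatorname{tr}M_0=\langle00|\psi\rangle$, and $\|a_0b_1\|_2+\|M_0-M_1\|_2\le2\eta$. The identity
$$M_0^2=M_0(M_0-M_1)+b_0\,(a_0b_1)\,a_1$$
gives $\|M_0^2\|\le2H\eta$. So each of the $q$ eigenvalues of $M_0$ has modulus at most $\sqrt{2H\eta}$. ∎

**Proposition 1 (Square law for a branch).** *If $f(I)\ne0$ and every $E$ with $|E|<D$ is harmless, then $n\ge D^2/d^2$.*

*Proof.* Otherwise Lemma 1, with $w=d^2$, gives a set $V$ with $|V|<D$. Errors supported outside $V$ are harmless by that lemma, and errors supported in $V$ are harmless by their weight.

Let $u$ and $v$ be the bit strings outside and inside $V$. Let $a(u,v)$ be the corresponding product of Alice's matrices applied to her initial vector, and define $b(u,v)$ likewise. Pauli operators span all matrices, so each $\xi$ and each $\zeta$ is a linear combination of harmless outputs. Thus $\eta=0$. By Lemma 2, $f(I)$ is a multiple of $|\Phi^+\rangle$ with no $|00\rangle$ component, and so it is zero. ∎

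*Proof of Theorem 3(a).* The probability of delivering a faulty pair is the sum, over delivering transcripts and strings $E$, of the nonnegative terms
$$F^{n-|E|}\Big(\frac{1-F}3\Big)^{|E|}\|\Pi f(E)\|^2 .$$
So on every such transcript, each $E$ with $|E|<D$ is harmless. Some delivering transcript has $f(I)\neq0$, and Proposition 1 applies to it. ∎

**Corollary 1 (Codes).** *If an $n$-qubit code of distance $D$ contains two orthonormal codewords that are open-boundary matrix product states of bond dimension at most $\chi$, then $D\le2\chi\sqrt n$.*

*Proof.* Call the codewords $c_0,c_1$. Let Bob's matrices generate their amplitudes, as a direct sum with $d=2\chi$, and let Alice's be the complex conjugates. Then $f(E)_{ij}=\langle c_i|E^{T}|c_j\rangle$, which is proportional to $\delta_{ij}$ for $|E|<D$. Apply Proposition 1. ∎

## Appendix A: Statements and proofs

### 1. The protocol (Theorem 1)

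*Operations.* Each of the following acts on labels by a classical rule.

- A *test* measures both halves of a pair along a random Pauli axis. It reports an error with probability $2/3$ if the label is not $I$, and never otherwise.
- A *twirl* applies $U\otimes\bar U$ for a random Clifford gate $U$. It fixes the label $I$ and makes any other label uniform on $\{X,Y,Z\}$.
- A *bit check* [2] applies a bilateral CNOT from a pair $(x,z)$ to a pair $(x',z')$ and measures the second pair in $Z$. It passes if $x=x'$ and leaves $(x,z+z')$.
- A *phase check* is the same with $x$ and $z$ exchanged.

All coins concerning a pair are tossed after it arrives.

*Reduction to classical networks.* Let the *record* consist of the coins and the measured parities. Consider the joint law of the record and the labels of all stored and delivered pairs, that is, the diagonal of the state in the Bell basis. Each operation above updates this law by its classical rule. An arrival extends the law by one label and leaves the old marginal unchanged, because the network cannot touch the old pairs.

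A classical network that sees the record and the old labels can sample the new label from the resulting conditional law. By induction it reproduces the joint law at all times. So it suffices to consider classical networks that know every label.

*The circuit $S(k,l)$* [5]. Form a block by checking one input pair against $k-1$ others with bit checks. Make $l$ blocks in turn, and check the first against each later one with a phase check. Fail if any check fails. The circuit stores two pairs while its next input is being produced.

If all checks pass, the inputs of block $i$ share a bit $x_i$, all blocks have the same total phase $z$, and the output label is $(\sum_ix_i,z)$. A faulty output therefore needs at least $\min(k,l)$ faulty inputs. In particular, $S(D,D)$ attains the order claimed in Sec. II C.

*Generators.* Call a network *honest* if it is as in part 2 of Theorem 1. An *$(n,\delta)$-generator* uses at most $n$ raw pairs and then delivers a pair or fails. On honest networks it delivers with probability at least $1/2$. On every network it delivers a faulty pair with probability at most $\delta$. Since the network is arbitrary, this last bound also holds conditionally on any earlier history.

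**Lemma 3.** *For some $C=C(F_0)$ and all $\delta\le1/2$, there is an $(\exp(\delta^{-C}),\delta)$-generator with memory 3.*

*Proof.* Put $F_1=(F_0+1/2)/2$.

*Step 1: Werner inputs* (a quantitative form of the argument of Ref. [5]). Let the inputs have fidelity $F\ge F_1$. Put $r=(1-F)/3$ and $\nu=F-r\geq1/3$. A block passes with total phase 0 or 1 with probability
$$P_{0,1}=\tfrac12\big[(F+r)^k\pm\nu^k+(2r)^k\big],$$
where the last term is the contribution of $x_i=1$. Given that the circuit succeeds, its output is faulty with probability at most
$$\Big(\frac{P_1}{P_0}\Big)^l+\frac{l(2r)^k}{2P_0}.$$

Take $l=\lceil P_0\nu^{-k}\ln(2/\delta)\rceil$. Since $P_0-P_1=\nu^k$ and $P_0\ge\nu^k$, the bound is at most $\delta/2+(2r/\nu)^k\ln(2/\delta)$. The ratio $2r/\nu=2(1-F)/(4F-1)$ is bounded away from 1 for $F\geq F_1$. So some $k=O(\ln1/\delta)$ makes the bound at most $\delta$, and then $l=\delta^{-O(1)}$.

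Repeat the circuit until it succeeds, at most $2^{kl+2}$ times. This needs at most $K=\exp(\delta^{-O(1)})$ inputs, uniformly in $F\ge F_1$.

*Step 2: a sampler.* Put $\gamma=\min\{\delta/6K,\,F_0-F_1\}$ and $M=\lceil2\gamma^{-2}\ln(32(K+1))\rceil$. First test $M$ raw pairs. Let $\hat e$ be their error rate and put $\hat F=1-3\hat e/2$. Fail if $\hat F<F_1$.

Otherwise run Step 1 with the parameters for $\hat F$, and produce each of its inputs as follows. When the $t$-th raw pair arrives, twirl and keep it with probability $1/(M-t+1)$, and otherwise test it. The kept position is thus uniform on $\{1,\dots,M\}$. Let $S_t$ be the number of errors in the first $t$ tests, minus $t\hat e$. If $|S_t|>\gamma M$ before a pair is kept, the whole generator fails.

*Step 3: soundness.* Consider the run of the sampler in which no pair is kept. Let $T$ be the first $t$ with $|S_t|>\gamma M$, or $M$ if there is none. Let $\beta_t$ indicate that pair $t$ is faulty. The real sampler returns a pair with probability $\mathbb E T/M$, and it returns a faulty pair with probability $\frac1M\mathbb E\sum_{t\le T}\beta_t$. Optional stopping gives
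$$\Big|\tfrac23\,\mathbb E\sum_{t\le T}\beta_t-\hat e\,\mathbb ET\Big|=|\mathbb ES_T|\le\gamma M+1\le2\gamma M .$$
So the sampler returns a faulty pair with probability at most $1-\hat F+3\gamma$, and a pair with label $I$ with probability at most $\hat F+3\gamma$.

Because of the twirl, its label probabilities exceed those of a Werner source of fidelity $\hat F$ by at most $6\gamma$ in total. We can therefore couple each call to a fresh Werner label so that, except with probability $6\gamma$, the call fails or returns that label. The generator thus delivers a faulty pair with probability at most $\delta+6\gamma K\le2\delta$.

*Step 4: completeness.* On an honest network, tests err independently at a fixed rate. By Hoeffding's maximal inequality, a count over up to $M$ tests strays from its mean by more than $\gamma M/2$ with probability at most $2e^{-\gamma^2M/2}$. So with probability at least $15/16$, we have $\hat F\ge F_1$ and no sampler fails.

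Each repetition of the circuit succeeds with probability at least $2^{-kl}$, the chance that all its inputs have label $I$ being at least this. So all repetitions fail with probability at most $e^{-4}$. The total cost is at most $M(K+1)=\exp(\delta^{-O(1)})$. Replacing $\delta$ by $\delta/2$ finishes the proof. ∎

**Lemma 4.** *Let $k\ge2$. An $(n,1/(32k^2))$-generator with memory $m$ yields an $(8k^2n,e^{-k})$-generator with memory $m+2$.*

*Proof.* Run $S(k,k)$ on the pairs delivered by at most $8k^2$ calls, and fail if the calls run out. A faulty output needs $k$ calls to deliver faulty pairs. This has probability at most
$$\binom{8k^2}{k}(32k^2)^{-k}\le\Big(\frac e{4k}\Big)^k\le e^{-k}.$$
On an honest network, the calls run out with probability at most $1/4$, by Markov's inequality. Some call delivers a faulty pair with probability at most $1/4$. If neither happens, all checks pass. ∎

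*Proof of Theorem 1.* Given $\lambda>1$, put
$$k_3=\lceil\lambda\rceil,\qquad k_2=\lceil\ln(32k_3^2)\rceil,\qquad k_1=\lceil\ln(32k_2^2)\rceil .$$
Apply Lemma 3 with $\delta=1/(32k_1^2)$, and then Lemma 4 with $k_1$, $k_2$ and $k_3$ in turn. The result has memory 9 and error $e^{-\lambda}$. Its cost is $\lambda^2\exp[(\ln\ln\lambda)^{O(1)}]=\lambda^{2+o(1)}$.

Run such generators forever, with $e^{-\lambda}=\alpha/(2j^2)$ in the $j$-th run. The errors sum to less than $\alpha$, which proves part 1. On an honest network, the first $4N$ runs cost at most $L^{2+o(1)}$ each. A run $j>4N$ is needed with probability at most $e^{-(j-1)/8}$, by Hoeffding's inequality, and it has $\lambda=O(L\ln j)$. Summing proves part 2. ∎

### 2. Stabilizer protocols (Theorem 2)

Put $r=2m+1$ and $w=4^{m+r}$. Divide the run into $J$ consecutive *windows* of $r$ deliveries. Call a window *short* if it uses fewer than $D^2/w$ raw pairs.

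*Step 1: one window.* Condition on the past: the earlier raw labels, the earlier transcript, and Bell measurements on all earlier deliveries. The memory is then in a pure stabilizer state $\psi_0$.

For the analysis, keep the window's $r$ outputs in memory, and measure all other stored qubits in the computational basis at its end. This changes neither the length of the window nor the law of its faults. The joint memory now has dimension at most $w$. Let $z$ be the window's transcript, including these last outcomes, and let $e$ be its raw labels. Then $(e,z)$ has probability $\Pr(e)\|f_z(e)\|^2$.

If $f_z(e)\ne0$, call $(e,z)$ *clean* when $f_z(e)\propto|\Phi^+\rangle^{\otimes r}$, and *dirty* otherwise. Distinct stabilizer states have squared overlap at most $1/2$ [20]. So a dirty outcome contains a fault with probability at least $1/2$.

*Step 2: errors act linearly.* Fix a clean $(e_0,z)$ from a short window. Consider further Pauli errors $E$ on Bob's halves of the raw pairs and on his $m$ initially stored qubits, and write $f(E)$ for the resulting output.

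The errors with $f(E)\ne0$ form a group $G$. For $E\in G$, the output $f(E)$ has the same norm as $f(I)$ and is a product of Bell states, with labels $\ell(E)$ that are linear in $E$. To see this, defer the measurements. The branch becomes a Clifford unitary on a stabilizer state, followed by a projection of some qubits onto a basis state. Then $E\in G$ exactly when its image under the unitary can be multiplied by a stabilizer of the rotated state so as to flip no projected qubit. That product acts on the output as a Pauli operator.

*Step 3: some $E\in G$ on the raw pairs has $|E|<D$ and $\ell(E)\neq0$.* Suppose not. Lemma 1 gives a set $V$ of fewer than $D$ raw pairs. Every error on $V$, and every error on the other raw pairs, then has an output proportional to $|\Phi^+\rangle^{\otimes r}$.

Write $\psi_0$ as an operator of Alice's applied to $m$ perfect pairs, and treat these as extra raw pairs $V_0$. Let $G_1$ be the subgroup of $G$ supported on $V\cup V_0$. The map $\ell$ vanishes on the elements supported on $V$, so $\ell(G_1)$ has at most $2m$ generators. A bilateral Clifford gate on the outputs moves all of these onto the first $2m$ output pairs. Apply this gate, and project those $2m$ pairs onto $|00\rangle$.

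We obtain a product branch with one output pair and a nonzero error-free output. Every error on $V\cup V_0$ is harmless for it, and so is every error on the complement. Lemma 2 with $\eta=0$ excludes this, as in Proposition 1.

*Step 4: counting.* For each short $z$ that has a clean outcome, fix one error $E(z)$ from Step 3. By linearity, $(e,z)\mapsto(e+E(z),z)$ maps the short clean outcomes injectively to dirty ones. It multiplies probabilities by at least $\kappa=[(1-F)/3]^D$. Therefore, for every past,
$$\Pr(\text{the window contains a fault})\ge\frac\kappa4\Pr(\text{the window is short}).$$

Sum this over the windows, on the event that no earlier fault has occurred. The left side sums to at most $\alpha$. So the expected number of short windows with no earlier fault is at most $4\alpha/\kappa\le J/4$.

The expected number of all windows with no earlier fault is at least $(1-\alpha)J\ge J/2$. Hence on average at least $J/4$ windows are not short, and each of them uses at least $D^2/w$ raw pairs. Since $4w=4^{3m+2}$, the theorem follows. ∎

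### 3. Arbitrary protocols at fixed noise (Theorem 3(b))

Errors are now only approximately harmless, so we must also control the factor $H$ in Lemma 2. We do this by re-expanding long stretches of the protocol.

A *factorization* of an operator $T$ is a finite expansion $T=\sum_xA_x\otimes B_x$. Its *cross terms* are the operators $A_x\otimes B_y$. For a linear map $\mathcal L$, put
$$N_{\mathcal L}=\Big(\sum_{x,y}\|\mathcal L(A_x\otimes B_y)\|_2^2\Big)^{1/2}.$$
The *size* of the factorization is $N_{\rm id}$.

**Lemma 5 (Balancing).** *Let $T\neq0$ have a factorization of size $s$, by matrices with at most $d$ rows and columns. Then it has a factorization with at most $d^2$ terms and size at most $d\sqrt{1+\|T\|_2^2}$. The new cross terms are obtained from the old ones by a linear map on the index pair $(x,y)$, of norm at most $\sqrt{1+s^2}$. In particular, every $N_{\mathcal L}$ grows by at most this factor.*

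*Proof.* Let $\mathbf A$ have the vectorized $A_x$ as columns, and let $\mathbf B$ have the vectorized $B_x$ as rows. Then $\mathbf{AB}$ is a rearrangement of $T$, and $s=\|\mathbf A\|_2\|\mathbf B\|_2$.

Let $\sigma_k$ and $u_k$ be the nonzero singular values and left singular vectors of $\mathbf B$. There are at most $d^2$ of them. Put $t_k=(\sigma_k^2+\|\mathbf A\|_2^{-2})^{1/2}$. Let $G$ have columns $t_ku_k$, and let $G'$ have rows $u_k^\dagger/t_k$. Then $(\mathbf AG)(G'\mathbf B)=\mathbf{AB}$, and
$$\|\mathbf AG\|_2^2\le\|T\|_2^2+1,\qquad\|G'\mathbf B\|_2^2\le d^2,\qquad\|G\|\,\|G'\|\le\sqrt{1+s^2}.\qquad∎$$

*Proof of Theorem 3(b).* Pad the protocol so that it always uses $n$ pairs. Put
$$R=\frac{9dn}{1-F}\ge36,\qquad g=\lceil(d^2n)^{1/3}\rceil,\qquad\Lambda=56g .$$
We assume that $24\varepsilon\le R^{-2\Lambda(g+1)}$ and derive a contradiction. This gives $\ln(1/\varepsilon)=O(g^2\ln R)$, which is the claim.

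*Step 1: a typical branch.* Run the protocol, obtaining raw labels $e$ and a transcript. Absorb $e$ into Bob's matrices, so that $E$ now denotes an error in addition to $e$. Rescale each step so that the state with $E=I$ always has norm one. For an interval $(s,t]$, write $T_{s,t}(E)$ for the product of the $T_i(E_i)$ over it.

Given $e$ and the transcript up to time $s$, the rescaling divides a squared norm by the probability of the observed continuation. The Kraus operators of all continuations form an instrument. Hence
$$\mathbb E\|T_{s,t}(I)\|_2^2\le d^2,\qquad \mathbb E\sum_{x,y}\|A_t^x\otimes B_t^y\|_2^2=\tfrac12\sum_{E_t}\mathbb E\|T_t(E_t)\|_2^2\le2d^2 .$$
Summed over all intervals and steps, these expectations are at most $3d^2n^2$.

Next let $Y=\sum_ER^{-|E|}\|\Pi f(E)\|^2$ if the run delivers, and $Y=0$ otherwise. Changing one label changes its probability by a factor of at most $3/(1-F)$. So for every string $e'$,
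$$\sum_ER^{-|E|}\Pr(e'+E)\le\Big(1+\frac{9}{R(1-F)}\Big)^n\Pr(e')\le3\Pr(e').$$
This gives $\mathbb EY\le3\varepsilon$.

By Markov's inequality, some delivering branch has both quantities at most 8 times these bounds. Fix such a branch. On it:

- every $\|T_{s,t}(I)\|_2$ is at most $R$;
- the factorization $T_t(I)=\sum_xA_t^x\otimes B_t^x$ has size at most $R$;
- $Y\le24\varepsilon$.

*Step 2: a spectral gap that is seldom crossed.* Define
$$\Sigma_t=\sum_ER^{-|E|}\,T_{0,t}(E)\,\psi_0\psi_0^\dagger\,T_{0,t}(E)^\dagger .$$
Cut time into consecutive blocks of length $g$, the last possibly shorter. Put $\theta_j=R^{-2\Lambda j}$, and consider the disjoint intervals $(\theta_{j+1},\theta_j)$ for $j=1,\dots,g$.

There are fewer than $n/g$ interior block boundaries, and each $\Sigma_t$ has at most $d^2$ eigenvalues. So for some $j$, at most $d^2n/g^2\le g$ interior boundaries have an eigenvalue in the $j$-th interval. Fix this $j$, and call a boundary *clear* if it has no such eigenvalue.

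Time 0 is clear, because the eigenvalues of $\Sigma_0$ are 1 and 0. Time $n$ is also clear. Indeed, its largest eigenvalue is at least 1, and the others are at most $\operatorname{tr}\Pi\Sigma_n=Y\le\theta_{g+1}$.

For clear $t$, let $P_t$ project onto the eigenvalues that are at least $\theta_j$. Then $\theta_jP_t\le\Sigma_t$ and $P_0\psi_0=\psi_0$. For clear $s<t$ we have $\Sigma_t=\sum_ER^{-|E|}T_{s,t}(E)\Sigma_sT_{s,t}(E)^\dagger$. It follows that
$$\sum_ER^{-|E|}\,\|P_t^\perp T_{s,t}(E)P_s\|_2^2\le d^2R^{-2\Lambda},\qquad\|\Pi P_n\|_2\le R^{-\Lambda}.\tag{A1}$$

Call a block *quiet* if both its ends are clear, and *critical* otherwise. At most $2g$ blocks are critical. The *leak* of a factorization of $T_{s,t}(I)$, for clear $s$ and $t$, is $N_{\mathcal L}$ with $\mathcal L(T)=P_t^\perp TP_s$.

*Step 3: balancing.* Each block has a natural factorization indexed by bit strings, of size at most $R^g$. By orthogonality of the Pauli operators, it satisfies
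$$N_{\mathcal L}^2\le\sum_E\|\mathcal L(T_{s,t}(E))\|_2^2 .$$
Apply Lemma 5 to every block. The size becomes at most $R^2$, and every $N_{\mathcal L}$ grows by a factor of at most $2R^g$. By (A1), a quiet block now has leak at most $R^{3g-\Lambda}$.

Within each maximal run of quiet blocks, merge neighbours along a binary tree of depth at most $\lceil\log_2n\rceil\le3g$, and apply Lemma 5 after each merge. Suppose two neighbours have size at most $R^2$ and leak at most $\mu$. Their product has size at most $R^4$. Inserting $P+P^\perp$ at the common boundary shows that its leak is at most $2R^2\mu$. Balancing restores the size to $R^2$ and leaves a leak of at most $4R^6\mu\le R^7\mu$.

Each quiet run therefore ends with a factorization of size at most $R^2$ and leak at most $R^{24g-\Lambda}$.

*Step 4: no cloning.* Let $u$ list one factorization index for each quiet run, and let $v$ list one for each critical block. Let $a(u,v)$ and $b(u,v)$ be the resulting products of Alice's and Bob's matrices, applied to their initial vectors. In the notation of Lemma 2, $\psi=f(I)$. There are at most $2g+1$ quiet runs, so
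$$q\le d^{4g}\le R^{4g},\qquad H\le R^{2(4g+1)}\le R^{10g}.$$

The vectors $\zeta$ have cross terms on the critical blocks and the error-free transfer elsewhere. Undo the balancing of these blocks, which contain at most $2g^2$ pairs in total. This gives
$$\sum\|\Pi\zeta\|^2\le(2R^g)^{4g}\,R^{2g^2}\,Y\le R^{10g^2}\theta_{g+1}\le R^{-2\Lambda}.$$

The vectors $\xi$ have cross terms on the quiet runs and the error-free transfer on the maximal runs of critical blocks. A critical run has clear ends. Its transfer has norm at most $R$, and by (A1) it maps $P_s$ into $P_t^\perp$ with norm at most $dR^{-\Lambda}$. So $\xi$ is a product of at most $5g$ factors, each of size at most $R^2$ and leak at most $R^{24g-\Lambda}$. Across each factor $T$, a vector $\phi$ obeys
$$P_t^\perp T\phi=P_t^\perp TP_s\,\phi+P_t^\perp T\,P_s^\perp\phi .$$
Iterate this from $P_0^\perp\psi_0=0$, and use $\|\Pi P_n\|_2\le R^{-\Lambda}$ at the end. The result is
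$$\Big(\sum\|\Pi\xi\|^2\Big)^{1/2}\le5g\,R^{10g}R^{24g-\Lambda}+R^{10g-\Lambda}\le R^{36g-\Lambda}.$$

Hence $\eta\le R^{37g-\Lambda}$, and Lemma 2 gives
$$|\langle00|\psi\rangle|^2\le2R^{55g-\Lambda}=2R^{-g}<\tfrac14 .$$
But $\psi$ is a unit vector with $\|\Pi\psi\|^2\le Y<10^{-2}$, so $|\langle00|\psi\rangle|>\tfrac12$. This is the required contradiction. ∎
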